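# Distributed $k$-Line and Projective Clustering on General Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distributed clustering when the centers are lines or, more generally, $j$-dimensional flats. Known methods either use coresets of size exponential in $k$ or return a number of flats that grows with the data set. For each fixed $j$, we give a protocol with polynomial communication on any connected network that returns $(j+1)k$ flats whose cost is at most $1+\epsilon$ times that of the best $k$ flats. With $(2j+1)k$ flats, the communication is polynomial in $j$ as well. The protocol builds no coreset; its analysis combines reweighted sampling with a fractional Helly argument.

We also show that the extra flats are necessary, whatever the approximation factor. Returning $k$ lines takes $\Omega(2^k)$ bits. Returning $\beta k$ lines with $\beta<4/3$, or $o(j/\log j)\cdot k$ flats, takes superpolynomially many bits.

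## 1 Introduction

Large data sets are often gathered at many sites, and moving them to one place can cost more than analyzing them. The groups in such data need not be concentrated around points: they may follow lines or low-dimensional subspaces. *Projective clustering* models this by asking for $k$ flats of dimension $j$ that minimize the sum of distances, or of squared distances, to the data. The case $j=0$ is $k$-median or $k$-means, and the case $j=1$ is $k$-line median or $k$-line means.

For $j=0$ the distributed problem is well understood. Balcan, Ehrlich and Liang [4] showed how the nodes of any connected network can jointly sample a small *coreset*, a weighted set that preserves the cost of every solution. Lower bounds and improved protocols followed [6, 8]. The authors of [4] remark that their technique extends to objectives such as $k$-line median, but give no bound for them. All known coresets for these objectives are at least exponential in $k$.

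In this paper we ask whether clustering with provable quality and polynomial communication remains possible when the centers are flats. We show that it is impossible with $k$ flats, and becomes possible with a constant factor more.

Our approach replaces the coreset by a list of solutions. Each solution is nearly optimal except on its own set of outliers, and no point is an outlier for more than a small fraction of the list. Such a list can be built by sampling. The main step is to prove that $j+1$ random members of the list serve *all* the data at nearly optimal cost, in any ambient dimension.

More precisely, consider $N$ points in $\mathbf R^d$ on a network of $n$ nodes with a spanning tree of height $h$. Sections 3 and 4 prove the upper bounds below, stated here for constant $\epsilon$. Section 5 proves the lower bounds.

| Centers | Number returned | Approximation | Communication |
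|---|---|---|---|
| lines | $k$ | any | $\Omega(2^k)$ bits |
| lines | $\beta k$, $\beta<4/3$ | any | $2^{2^{\Omega(\sqrt{\log k})}}$ bits |
| lines | $2k$ | $1+\epsilon$ | $\tilde O(nk^3+hdk^5)$ points |
| $j$-flats, $j$ fixed | $(j+1)k$ | $1+\epsilon$ | $\tilde O(nk^{j+2}+hdk^{2j+3})$ points |
| $j$-flats | $o(j/\log j)\cdot k$ | any | superpolynomial |
| $j$-flats | $(2j+1)k$ | $1+\epsilon$ | $\tilde O(nj^2k^2+hdj^3k^3)$ points |

Thus polynomial communication forces the number of flats up by a factor of $\tilde\Theta(j)$. For lines the factor lies between $4/3$ and $2$. We do not determine its exact value for any fixed $j\ge1$.

**Comparison to Other Projective Clustering Algorithms:** One approach is to collect a coreset from each node. For $k$-line median, coresets of size $(\log N/\epsilon)^{O(k)}+O(dk/\epsilon^2)$ are known [10, 12]. For higher-dimensional flats, small coresets can fail to exist [13], and the constructions for integer inputs are again at least exponential in $k$ [23, 24]. Our lower bounds show that interaction and other kinds of summaries cannot remove the exponential dependence.

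A second approach is to sample, discard the half of the data that is best served, and repeat [11, 12]. This needs little communication, but the number of flats returned is of order at least $k\log N$. For the maximum-distance objective, Agarwal and Procopiuc [1] use reweighting to cover planar data with $O(k\log k)$ strips. As far as we know, ours is the first protocol with polynomial communication that returns $O(k)$ lines on arbitrarily many nodes with any bounded approximation factor.

Further related work, including the sources of our techniques, is discussed in Section 6.

## 2 Preliminaries

Fix $1\le j<d$ and $z\in\{1,2\}$. A *$j$-flat* is an affine subspace of $\mathbf R^d$ of dimension $j$. For a set $X$ of flats, let $\operatorname{dist}(p,X)$ be the Euclidean distance from $p$ to their union, and put
$$\operatorname{cost}(p,X)=\operatorname{dist}(p,X)^z,\qquad \operatorname{cost}(P,X)=\sum_{p\in P}\operatorname{cost}(p,X).$$
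For weighted data, each term is multiplied by its weight. A *solution* is a set of at most $k$ $j$-flats. We write $X^*$ for an optimal solution and $\mathrm{OPT}$ for its cost. A set of flats of any size is an *$\alpha$-approximation* if its cost is at most $\alpha\,\mathrm{OPT}$.

The data $P$ is a multiset of $N\ge2$ points, divided among the $n$ nodes of a connected graph. Messages travel along edges. As in [4], upper bounds count transmitted points, with a number counted as one point. Section 4.2 converts them to bits. The notation $\tilde O$ hides factors polylogarithmic in $N,k,d,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

We use the standard bound on sign patterns. Its univariate case follows by counting roots.

**Lemma 1** ([18, Theorem 6.2.1]). *A family of $\ell\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(50\Delta\ell/v)^v$ sign patterns in $\{-,0,+\}^\ell$.*

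### 2.1 Spread Lists

A solution computed from a sample may be very expensive on a few points that the sample missed. We allow this, provided that different solutions neglect different points.

**Definition 1 (spread list).** Solutions $X_1,\dots,X_T$ with *outlier sets* $O_1,\dots,O_T\subseteq P$ form a *$(B,\rho)$-spread list* if

1. $\operatorname{cost}(P\setminus O_i,X_i)\le B$ for every $i$, and
2. every point of $P$ belongs to at most $\rho T$ of the sets $O_i$.

Nothing is assumed about the cost of $X_i$ on $O_i$.

## 3 Clustering from Spread Lists

In this section we construct a spread list and show how to turn it into a clustering.

To motivate the construction, recall that coreset algorithms sample from one distribution that must be accurate for every solution. We need only two weaker facts, and both hold for *any* sampling distribution. First, an importance sample estimates the cost of $X^*$ without bias. Second, it does not greatly underestimate the cost of any solution, once a set of small probability is removed. Algorithm 1 takes this set as the outliers and doubles their weights, so that they cannot be neglected too often.

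Let $\mathcal A_\alpha$ be a subroutine that returns an $\alpha$-approximate solution of a weighted instance. For a large absolute constant $C$, set
$$T=\Big\lceil\frac{4\log_2N}{\rho}\Big\rceil,\qquad R=\Big\lceil\frac2\epsilon\ln\frac{2T}\delta\Big\rceil,\qquad s=\Big\lceil\frac{C}{\epsilon^2\rho}\Big(kjd\ln N+\ln\frac{RT}\delta\Big)\Big\rceil .$$

> **Algorithm 1: Spread list construction**
>
> **Input:** data $P$; parameters $\rho,\epsilon,\delta\in(0,1/2]$.
>
> Set $w(p)=1$ for all $p\in P$. For $i=1,\dots,T$:
>
> 1. Let $\pi(p)=w(p)/\sum_q w(q)$. Draw $R$ independent samples, each of $s$ i.i.d. points from $\pi$. Give a sampled point $q$ the weight $1/(s\pi(q))$.
> 2. Run $\mathcal A_\alpha$ on each sample. Keep the sample $S_i$ whose solution $X_i$ has the least weighted cost on it.
> 3. Let $g_i(p)=\operatorname{cost}(p,X_i)/\pi(p)$, and let $\gamma_i$ be the $\lceil\rho s/4\rceil$-th largest value of $g_i$ on $S_i$.
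> 4. Set $O_i=\{p\in P:g_i(p)>\gamma_i\}$ and double $w(p)$ for every $p\in O_i$.
>
> **Output:** $(X_i,O_i)$ for $1\le i\le T$.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 outputs a $(B,\rho)$-spread list with $B=\frac{1+\epsilon}{1-\epsilon}\,\alpha\,\mathrm{OPT}$.*

The next theorem is the main step. Put $\Lambda=\lceil\log_2N\rceil+2$ and
$$m_0(t)=\begin{cases}t\Lambda(100k)^{j+1}&\text{if }t=j+1,\\ 300\,t\Lambda k&\text{if }t=2j+1.\end{cases}$$

**Theorem 2.** *Let $t\in\{j+1,2j+1\}$, let $m\ge m_0(t)$ be an integer, and let $\rho=1/(4m)$. Consider a $(B,\rho)$-spread list with $B\ge\mathrm{OPT}$, and let $Y$ be the union of $t$ members drawn independently and uniformly. With probability at least $1/2$,*
$$\operatorname{cost}(P,Y)\le(1+43/m)\,B.$$

The number $j+1$ cannot be lowered in this theorem (Proposition 1).

### 3.1 Proof of Theorem 1: Constructing the List

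Fix a round and condition on the earlier rounds, so that $\pi$ is fixed. A *range* is a set $\{p\in P:\operatorname{cost}(p,X)>u\,\pi(p)\}$, where $X$ is a solution and $u\ge0$. For a sample, let $\hat\pi(A)$ be the fraction of its points that lie in $A$.

**Lemma 2.** *With probability at least $1-\delta/(2RT)$, a sample satisfies, for every range $A$,*
$$\pi(A)\le\max\Big\{\frac\rho4,\ \frac{\hat\pi(A)}{1-\epsilon}\Big\}.\tag{1}$$

*Proof.* Describe a flat by a point $b$ and a $d\times j$ matrix $V$ with orthonormal columns. The cost of $p$ on this flat exceeds $u\pi(p)$ exactly when
$$\|p-b\|^2-\|V^\top(p-b)\|^2-u^{2/z}\pi(p)^{2/z}>0.$$
For each $p$, this is a polynomial of degree at most $4$ in the $v=(j+1)d+1$ variables $(b,V,u^{2/z})$. By Lemma 1, or trivially if $N<v$, single flats define at most $(200N)^v$ subsets of $P$. A range is an intersection of at most $k$ such subsets, so there are at most $(200N)^{kv}$ ranges.

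If $\pi(A)>\rho/4$, the Chernoff bound gives $\Pr[\hat\pi(A)<(1-\epsilon)\pi(A)]\le e^{-\epsilon^2\rho s/8}$. A union bound finishes the proof. ∎

The weighted cost of $X^*$ on a sample has expectation $\mathrm{OPT}$. By Markov's inequality it is at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $\epsilon/2$. Hence one of the $R$ samples has this property, except with probability $\delta/(2T)$. In that case the weighted cost $\Gamma_i$ of $X_i$ on $S_i$ satisfies
$$\Gamma_i\le(1+\epsilon)\alpha\,\mathrm{OPT}.\tag{2}$$
With probability at least $1-\delta$, (1) holds for all samples and (2) holds in all rounds. Assume this, and let $\hat\pi$ refer to $S_i$.

For $0\le u<\gamma_i$ we have $\hat\pi(g_i>u)\ge\rho/4$. So (1) gives $\pi(g_i>u)\le\hat\pi(g_i>u)/(1-\epsilon)$, and
$$\operatorname{cost}(P\setminus O_i,X_i)=\sum_{p:\,g_i(p)\le\gamma_i}\pi(p)g_i(p)\le\int_0^{\gamma_i}\pi(g_i>u)\,du\le\frac{\Gamma_i}{1-\epsilon}\le B.$$

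Also $\hat\pi(O_i)<\rho/4$, so $\pi(O_i)\le\rho/2$. The total weight therefore ends at no more than $N(1+\rho/2)^T$. A point that is an outlier $\ell$ times ends with weight $2^\ell$, so $\ell\le\log_2N+0.73\rho T\le\rho T$. This proves Theorem 1. ∎

### 3.2 Proof of Theorem 2: Combining the Solutions

A point is an outlier for all $t$ chosen solutions with probability at most $\rho^t$. A union bound over the points would need $t$ to grow with $N$. We instead show that the common outliers cannot be very expensive. To do so we project the data onto $X^*$, where the geometry is $j$-dimensional. The projection is used only in the analysis.

Let $\mathcal R=\{2^\ell(B/N)^{1/z}:\ell=0,\dots,\Lambda-1\}$. A *test* is a pair $(y,r)$, where $y$ lies on a flat of $X^*$ and $r\in\mathcal R$. A solution $X$ *fails* the test if $\operatorname{dist}(y,X)>r$. A test is *light* if at most $2\rho T$ members of the list fail it.

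The following lemma adapts Matoušek's proof of the fractional Helly theorem [19].

**Lemma 3.** *The probability $\eta$ that some light test is failed by all $t$ chosen solutions is at most $1/4$.*

*Proof.* Draw $m$ members of the list independently. The *pattern* of a test is the set of positions in $[m]$ whose solutions fail it. Fix a flat of $X^*$ and a radius $r$. The pattern is then determined by the signs of at most $mk$ quadratic polynomials $\operatorname{dist}(y,F)^2-r^2$ in the $j$ coordinates of $y$. By Lemma 1, the total number of patterns is at most
$$\Phi=k\Lambda(100mk/j)^j.$$

Fix $J\subseteq[m]$ with $|J|=t$. With probability $\eta$, the solutions at these positions fail a common light test. When they do, choose such a test as a function of these $t$ draws alone. Each other draw fails it with probability at most $2\rho=1/(2m)$. So, with conditional probability at least $1/2$, its pattern is exactly $J$.

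Summing over $J$ gives $\frac\eta2\binom mt\le\Phi$. Since $\binom mt\ge(m/t)^t$,
$$\eta\le2k\Lambda\Big(\frac{100kt}{j}\Big)^j\Big(\frac tm\Big)^{t-j}.$$
If $t=j+1$, then $(t/j)^j\le e$ and $\eta\le2e/100$. If $t=2j+1$, then $t/j\le3$ and $\eta\le1/150$. ∎

Next we attach a light test to each data point. Define
$$b(p)=\frac1T\sum_{i:\,p\notin O_i}\operatorname{cost}(p,X_i),\qquad \psi(p)=14\Big(\frac{b(p)}\rho+\operatorname{cost}(p,X^*)+\frac BN\Big).$$
Then $\sum_pb(p)\le B$, and hence $\sum_p\psi(p)\le42B/\rho$.

**Lemma 4.** *If no light test is failed by all $t$ chosen solutions, then $\operatorname{cost}(p,Y)\le\psi(p)$ for every $p\in P$.*

*Proof.* Let $r_1=\min\{B,b(p)/\rho\}^{1/z}$. At most $\rho T$ indices have $p\in O_i$. Among the others, none has $\operatorname{cost}(p,X_i)>B$, and at most $\rho T$ have $\operatorname{cost}(p,X_i)>b(p)/\rho$. So $\operatorname{dist}(p,X_i)>r_1$ for at most $2\rho T$ indices.

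Let $y$ be a point of $X^*$ nearest to $p$, and let $r_2=\|p-y\|$. Both $r_1$ and $r_2$ are at most $B^{1/z}$. Hence some $r\in\mathcal R$ satisfies
$$r_1+r_2\le r\le2(r_1+r_2)+(B/N)^{1/z}.$$
A solution that fails $(y,r)$ is farther than $r_1$ from $p$, so this test is light. One of the chosen solutions passes it, which gives
$$\operatorname{dist}(p,Y)\le r+r_2\le2r_1+3r_2+(B/N)^{1/z}.$$
The claim follows, using Cauchy–Schwarz when $z=2$. ∎

The bounds $\psi(p)$ add up to much more than $B$, but we need them only for points that are outliers twice. Let $i$ and $i'$ be the first two indices drawn. Under the hypothesis of Lemma 4,
$$\operatorname{cost}(P,Y)\le\operatorname{cost}(P\setminus O_i,X_i)+\operatorname{cost}(O_i\setminus O_{i'},X_{i'})+\sum_{p\in O_i\cap O_{i'}}\psi(p).$$
The first term is at most $B$. Since $i$ and $i'$ are independent, the unconditional expectation of the other two together is at most
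$$\rho\sum_pb(p)+\rho^2\sum_p\psi(p)\le43\rho B.$$
They therefore exceed $172\rho B=43B/m$ with probability at most $1/4$. Together with Lemma 3, this proves Theorem 2. ∎

## 4 Effect of Network Topology on Communication Cost

We now run the construction over a network. The outlier sets are never transmitted, because each node can compute its own part of $O_i$ from $X_i$ and a threshold.

### 4.1 Rooted Trees and General Graphs

Fix a rooted spanning tree of height $h$. A breadth-first tree has height at most the diameter, and it is computed once, independently of the data.

> **Algorithm 2: Distributed projective clustering**
>
> **Input:** local data sets; $t\in\{j+1,2j+1\}$; $\epsilon,\delta\in(0,1)$.
>
> 1. Put $m=\max\{m_0(t),\lceil215/\epsilon\rceil\}$. Run Algorithm 1 with parameters $1/(4m)$, $\epsilon/5$ and $\delta/2$, solving the samples at the root.
> 2. Draw $\lceil\log_2(2/\delta)\rceil$ independent $t$-tuples from the list. Compute the cost of the union of each tuple by summing local costs up the tree.
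>
> **Output:** the cheapest union.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 2 gives every node a $(1+\epsilon)\alpha$-approximation with at most $tk$ flats. Its communication cost is*
$$\tilde O\Big(n\,kj\,m+h\,\frac{kjd\,m^2}{\epsilon^3}\Big)\text{ points}.$$
*Here $m=\tilde O(k^{j+1}+1/\epsilon)$ for $t=j+1$ and fixed $j$, and $m=\tilde O(kj+1/\epsilon)$ for $t=2j+1$ and arbitrary $j$.*

*Proof.* By Theorems 1 and 2, with probability at least $1-\delta$ one of the unions has cost at most
$$\frac{(1+\epsilon/5)^2}{1-\epsilon/5}\,\alpha\,\mathrm{OPT}\le(1+\epsilon)\alpha\,\mathrm{OPT}.$$

In each round, every node reports the total weight of its subtree. The root starts with $Rs$ requests. Each node divides its requests multinomially among its own data and its children's subtrees, in proportion to their weights, as in the proportional allocation of [4]. This takes $O(n)$ numbers.

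The requested points travel to the root with their weights, at a cost of $O(hRs)$. The root shuffles them and cuts them into $R$ samples, which have the distribution required by Algorithm 1. It then broadcasts $X_i$ and $\gamma_i/\sum_qw(q)$, at a cost of $O(nkj)$.

The $T$ rounds cost $O(T(nkj+hRs))$, and step 2 costs $O(nt\log(2/\delta))$. Substituting the parameters gives the bound. ∎

The root solves only instances of $s$ points. The local computation of the other nodes takes polynomial time. The root's task is NP-hard when $k$ is part of the input, even for lines in the plane [20], so Theorem 3 bounds communication and not the root's running time.

### 4.2 Communication in Bits

Suppose the coordinates are $b$-bit integers. On the success event of Theorem 1, the weights are $O(\log N)$-bit integers. A threshold is specified by the sample point that attains it, together with that point's weight. The final costs need only be summed to relative error $\epsilon$.

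There is also a $(1+\epsilon)$-approximate subroutine with short output. If a sample has optimum zero, use the affine hulls of its clusters, extended by coordinate directions. Otherwise some optimal cluster contains $j+2$ affinely independent integer points. Every $j$-flat is at distance at least $2^{-\operatorname{poly}(b,d)}$ from one of them. So an optimal solution can be rounded to polynomially many bits at a loss of a factor $1+\epsilon$.

After rescaling $\epsilon$, Theorem 3 therefore yields a $(1+\epsilon)$-approximation with polynomially many bits.

## 5 Effect of the Number of Flats on Communication Cost

The bounds in this section hold for $z=1$ and $z=2$. They apply to randomized protocols with unlimited interaction and local computation, in which one designated node must output a correct answer with probability at least $2/3$.

**Theorem 4.** *Let $\alpha\ge1$, and consider $\alpha$-approximate clustering by lines in the plane, on any connected graph with at least two nodes.*

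*(a) Returning $k$ lines requires $\Omega(2^k)$ bits.*

*(b) For each fixed $\beta<4/3$ and infinitely many $k$, returning at most $\beta k$ lines requires $2^{2^{\Omega(\sqrt{\log k})}}$ bits.*

*In both cases the inputs are integral, and their bit length and $\log N$ are polynomial in $k$ and $\log(2\alpha)$.*

**Theorem 5.** *There is a constant $c_0>0$ such that the following holds for all large $j$ and all integers $1\le\beta\le c_0j/\log j$. Let $k=d=j+1$. On any connected graph with more than $4\beta\ln(2\beta k)$ nodes, returning $\beta k$ flats of dimension $j$ with any finite approximation factor requires $2^{\Omega(j/\beta)}$ bits. The inputs are integral, and their bit length and $\log N$ are $O(j\log j)$.*

We reduce from set disjointness. In this problem $n_0\ge2$ players hold sets $A_1,\dots,A_{n_0}\subseteq[M]$. They are promised that the sets either are pairwise disjoint or have a common element. Deciding which takes $\Omega(M/n_0^2)$ bits, even if every message is broadcast [5].

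### 5.1 Proof of Theorem 4: Lines

Let $\theta$ be the reciprocal of a large integer. For a string $a=a_1\cdots a_\ell$ of integers, put $c(a)=\sum_i a_i\theta^i$. If two binary strings of equal length first differ at position $\ell$, their values differ by $\theta^\ell$, up to an error of $2\theta^{\ell+1}$.

A *labelled set* is a finite set $U$ in the plane whose coordinates are integer multiples of a power of $\theta$. Each point $p$ has a label in $\{0,1\}^L\cup\{*\}$ and a *tolerance* $\tau(p)$, which is an integer power of $\theta$. A nonvertical line *hits* $p$ if its vertical distance from $p$ is at most $\tau(p)/10$. A vertical line hits the points it contains.

**Lemma 5.** *Suppose that:*

1. *for each $a\in\{0,1\}^L$ there are $k$ nonvertical lines such that every point $p$ not labelled $a$ is within vertical distance $\tau(p)/(40\alpha|U|)$ of one of them;*
2. *no $\kappa$ lines hit all of $U$.*

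*Then finding an $\alpha$-approximation with $\kappa$ lines requires $\Omega(2^L)$ bits between two parties.*

*Proof.* Stretch the horizontal axis, which changes neither hypothesis. Make the stretch so large that the points of $U$ within distance $\tau_{\max}$ of any line of absolute slope above $1$ all have the same abscissa. This stretch, followed by a rescaling to integers, increases the bit length only polynomially.

Party $i$ holds the points whose labels are not in $A_i\subseteq\{0,1\}^L$. Each point has multiplicity $(\tau_{\max}/\tau(p))^z$. If $A_1\cap A_2\ne\emptyset$, then
$$\mathrm{OPT}\le2|U|\Big(\frac{\tau_{\max}}{40\alpha|U|}\Big)^z.$$
An $\alpha$-approximation then passes within Euclidean distance $\tau(p)/20$ of each data point $p$. After its steep lines are replaced by the corresponding vertical lines, it hits every data point.

By hypothesis 2, the party holding the output can find a point of $U$ that is not hit. That point is not in the data, so its label lies in $A_1\cap A_2$. The party announces the label, and the two check it with $O(1)$ further bits. If the sets are disjoint, the check fails. This solves disjointness. ∎

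*Proof of Theorem 4(a).* Let $L=k$. The set $U$ has two kinds of points:

- for each $a\in\{0,1\}^k$, the point $(c(a),0)$, with label $a$ and tolerance $1$;
- for each $\ell\in[k]$ and $\nu\in[k+1]$, the *pin* $\nu\theta^{-2k}(\theta^\ell,1)$, with label $*$ and tolerance $\theta^{-\ell}$.

Choose $1/\theta=\lceil80\alpha|U|\rceil$, noting that $|U|$ does not depend on $\theta$.

For a label $a$, write $\bar a_\ell=1-a_\ell$ and take the lines
$$x=c(a_1\cdots a_{\ell-1}\bar a_\ell)+\theta^\ell y,\qquad \ell\in[k].$$
Line $\ell$ is within vertical distance $2\theta\,\tau(p)$ of the pins of index $\ell$. The same holds for the points whose labels first differ from $a$ at position $\ell$. This is hypothesis 1.

Suppose $k$ lines hit $U$. For each $\ell$, some line hits two pins of index $\ell$, so its slope is within one percent of $\theta^{-\ell}$. Hence there is exactly one line for each $\ell$. On the horizontal axis it hits an interval of length at most $\theta^\ell/4$, so the labels it hits share their first $\ell$ digits.

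Choose $a_1,a_2,\dots$ in turn so that $a_1\cdots a_\ell$ differs from this prefix. No line hits $(c(a),0)$. So hypothesis 2 holds with $\kappa=k$. ∎

In this instance one extra line repairs the solution. For part (b) we need many copies of the binary tree that share their lines, with each line acting at all depths in different copies. The construction is in Appendix A.

### 5.2 Proof of Theorem 5: Flats

Put $K=\beta k+d\le2\beta k$. For each $d$-element set $S\subseteq[K]$, let $p_S\in\mathbf Z^d$ list the nonleading coefficients of $\prod_{v\in S}(x-v)$. The monic polynomials of degree $d$ that vanish at $v$ form a hyperplane $H_v$, which is a $j$-flat. It contains $p_S$ exactly when $v\in S$.

We claim that no $\beta k$ hyperplanes contain all the points $p_S$. The equation of a hyperplane, evaluated at $p_S$, is a nonzero multilinear polynomial in the roots $v_1,\dots,v_d$. Multiply these $\beta k$ polynomials together with $\prod_{a<b}(v_a-v_b)$. The product is nonzero and has degree below $K$ in each variable. It is therefore nonzero somewhere on $[K]^d$, which gives an uncovered $p_S$.

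Let $M=\lfloor e^{d/(4\beta)}\rfloor$ and $n_0=\lfloor4\beta\ln(2\beta k)\rfloor+1$. Draw independent uniform $k$-subsets $V_1,\dots,V_M$ of $[K]$. A fixed $S$ is disjoint from $V_a$ with probability at most $(1-d/K)^k\le e^{-d/(2\beta)}$. So it is disjoint from $n_0$ or more of them with probability at most
$$\big(Me^{-d/(2\beta)}\big)^{n_0}<K^{-d}.$$
Fix a choice in which every $S$ is disjoint from fewer than $n_0$ of the sets $V_a$.

Place the $n_0$ players at distinct nodes, and let one of them also simulate the remaining nodes. Player $i$ holds $p_S$ if $S$ meets $V_a$ for every $a\in A_i$. After the protocol, the output node announces some $S$ that its flats do not cover. Each player then says whether it holds $p_S$.

- If some $a$ lies in every $A_i$, the hyperplanes $H_v$ with $v\in V_a$ contain all the data. Then $\mathrm{OPT}=0$, a correct output covers the data, and nobody holds $p_S$.
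- If the $A_i$ are pairwise disjoint, fewer than $n_0$ players omit $p_S$, so somebody holds it.

The communication is therefore $\Omega(M/n_0^2)-O(d\log K+n_0)$. For small enough $c_0$ this is $2^{\Omega(j/\beta)}$. ∎

### 5.3 Tightness of Theorem 2

**Proposition 1.** *Let $k=2jL$ with $2^L\ge j$, and let $\alpha\ge1$. There are $N=\binom{2^L}{j}$ points in $\mathbf R^{j+1}$ and a $(B,j2^{-L})$-spread list with $B\ge\mathrm{OPT}$ such that every union of $j$ members costs more than $\alpha B$.*

*Proof.* Identify $\mathbf R^j$ with the monic polynomials $f$ of degree $j$. The data are the points $(f,0)$ for which $f$ has $j$ distinct roots among the values $c(a)$, $a\in\{0,1\}^L$. They lie on one flat, so $\mathrm{OPT}=0$.

Let $X_a$ consist of the flats
$$y=\lambda\big(\theta^{-\ell}f(c(a))-u\big),\qquad \ell\in[jL],\ u=\pm1,$$
with $\lambda>0$ so small that all their gradients have norm at most $1$. Let $O_a$ consist of the points with $f(c(a))=0$. Each point is an outlier exactly $j$ times.

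Outside $O_a$ we have $f(c(a))=u\theta^\ell(1+O(j\theta))$ for some $u$ and $\ell$. So we may take $B=N\cdot O(j\theta\lambda)^z$. Points of $O_a$ are at distance at least $\lambda/\sqrt2$ from $X_a$, and any $j$ members have a common outlier. Taking $\theta$ small proves the claim. ∎

## 6 Additional Related Work

Doubling the weights of violated constraints comes from Clarkson's algorithm for linear programming [7]. Balcan et al. [3] and Daumé et al. [9] used reweighting to reduce communication in distributed classification. Kane et al. [15] related the cost of proper distributed learning to a Helly-type parameter. Those works concern constraints or bounded losses, whereas clustering requires a relative guarantee for unbounded losses.

Moran and Yehudayoff [21] shorten a list of classifiers by sampling against the dual class, and Theorem 2 is in the same spirit. The counting in Lemma 3 is Matoušek's [19]. Projecting data onto an optimal solution is familiar from sensitivity bounds [24]. What is new is that, for a spread list, these ideas give a $1+\epsilon$ guarantee with exactly $j+1$ solutions.

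Earlier lower bounds concern summaries that preserve the cost of every solution [13, 14, 17]. The nested intervals in Theorem 4(a) follow Har-Peled's lower bound for coresets with multiplicatively weighted centers [14]. The random sets in Theorem 5 are in the style of Nisan's lower bound for set cover [22]. Projected product configurations like the one in Appendix A appear in work on arithmetic projections [16] and on planar $\epsilon$-nets [2].

## Appendix A: Proof of Theorem 4(b)

We build a labelled set for Lemma 5. Let $L$ be large, and put
$$W=L^2,\qquad H=L^4,\qquad q=\lceil3\log_2L\rceil,\qquad D=2^q.$$
Asymptotic notation refers to $L\to\infty$. The size of $U$ will depend only on $L$, and we take $1/\theta=\lceil40\alpha(L+2)|U|\rceil$. A line has *direction* $\omega$ and *offset* $x_0$ if its equation is $x=x_0+\omega y$.

### A.1 A Configuration with Many Rich Directions

**Lemma 6.** *There is a set $Q$ of $(4H+2)^q$ points with the following properties.*

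1. *For each $\omega=\pm\theta^i$ with $i\in[W+L]$, the set $Q$ is covered by $(1+o(1))|Q|/D$ lines of direction $\omega$.*
2. *A line through three or more points of $Q$ has direction $\pm\theta^i$ for an integer $i$ with $|i|\le2H$, and contains at most $D$ points of $Q$.*

*Proof.* Let $A=\{\pm\theta^i:-H\le i\le H\}$, and let $Q$ consist of the points
$$\sum_{r=1}^q\lambda_r\,(\xi_r,1/\xi_r),\qquad \xi\in A^q.$$
Choose the $\lambda_r$ so that these points are distinct, and so that three of them are collinear only if they are collinear identically in $\lambda$. This asks that a nonzero polynomial of degree $O(|Q|^3)$ not vanish. Integers of size $O(|Q|^3)$ therefore suffice.

For property 1, the value $\xi-\omega/\xi$ is unchanged when $\xi$ is replaced by $-\omega/\xi$. This replacement pairs up all but $O(L^2)$ elements of $A$. Hence $x-\omega y$ takes at most
$$\big(|A|/2+O(L^2)\big)^q=(1+o(1))|Q|/D$$
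values on $Q$.

For property 2, take three collinear points. Write the differences from the first to the other two as $(f,g)$ and $(f',g')$. These are nonzero linear forms in $\lambda$, and $fg'=gf'$. By unique factorization, either $(f',g')$ is a constant multiple of $(f,g)$, or $f=\omega g$ and $f'=\omega g'$ for a constant $\omega$.

The first case would give three distinct collinear points on the hyperbola $xy=1$, which is impossible. In the second case, note that the chord from $(\xi,1/\xi)$ to $(\xi',1/\xi')$ has direction $-\xi\xi'$. So $\omega=-\xi_r\xi'_r$ in every coordinate $r$ where two of the tuples differ, and $\omega$ has the stated form. Once one point on the line is fixed, each coordinate of any other has at most two possible values. ∎

### A.2 The Gadget

The *gadget* at the origin has two kinds of points.

- **Screens.** For each $\sigma\in[W]$ and $g=\pm1$, screen $(\sigma,g)$ consists of the points
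$$\big(c(a)+\nu\theta^{L+1},\ g\theta^{-\sigma}\big),\qquad a\in\{0,1\}^L,\ \nu\in[L].$$
Such a point has label $a$ and tolerance $\theta^{-\sigma}$.
- **Pins.** For each $u=\pm1$ and $i\in[W+L]$, pin $(u,i)$ is the point $\theta^{-6H}(u\theta^i,1)$. It has label $*$ and tolerance $\theta^{-i}$.

A line has *class* $(u,i)$ if its direction is $u\theta^i$, where $u=\pm1$ and $|i|\le2H$. It *touches* $p$ if its vertical distance from $p$ is at most $\tau(p)/8$. On screen $(\sigma,g)$ this condition reads
$$|x-x_0-ug\theta^\ell|\le\theta^\ell/8,\qquad \ell=i-\sigma,\tag{3}$$
where $x$ is the abscissa of $p$. We call $\ell$ the *level* of the line on that screen.

Fix a label $a$, and take one line of offset $c(a)$ from each class $(u,i)$ with $i\in[W+L]$. Each pin $p$ is within vertical distance $2\theta\,\tau(p)$ of the line of its class. A screen point $p$ whose label first differs from $a$ at position $\ell$ is within $(L+2)\theta\,\tau(p)$ of one of the two lines of level $\ell$. So $(2+o(1))W$ lines serve everything except label $a$. Touching the whole gadget takes substantially more.

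**Lemma 7.** *If $K$ lines, each belonging to some class, touch every point of the gadget, then $K\ge(8/3-o(1))W$.*

*Proof.* Call a line *near* if $|x_0|\le1/4$, and *far* otherwise. Let $K_{u,i}$ be the number of near lines of class $(u,i)$.

*Far lines and pins.* All screen abscissas lie in $[0,2\theta]$. By (3), a line that touches a screen at a level $\ell\ge1$ is near. A line that touches one at a level $\ell\le0$ has $|x_0+ug\theta^\ell|\le\theta^\ell/4$. It is then far, and its class and offset determine the screen. In either case $|x_0|\le3\theta^{-3H}$.

A line touches a pin only if it passes within horizontal distance $\theta^{-3H}$ of it. The pins have equal height and are at least $\theta^{-5H}/2$ apart, so a line touches at most one. If the line has the class of that pin, it is near. Otherwise $|x_0|\ge\theta^{-4H}$, and it touches no screen.

Let $F_1$ count the far lines that touch a screen, and $F_2$ those that touch a pin. These are disjoint sets of lines. Every pin is touched, so
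$$F_2+\#\{(u,i):K_{u,i}>0\}\ge2W.\tag{4}$$

*Levels above $L$.* Distinct screen abscissas are at least $\theta^{L+1}$ apart. At level $L+1$, a line therefore touches at most one point for each $g$. At a level $\ell\ge L+2$, a touched abscissa $x$ must be the one nearest to $x_0$, and $x-x_0$ determines $\ell$ and $g$. So each line touches at most three points at levels above $L$.

Discard the screens touched by a far line. Also discard those on which $L$ or more points are touched at levels above $L$. At least $2W-F_1-3K/L$ screens remain. On each of them, every label has a point touched at a level in $[L]$.

*Charging the remaining screens.* Whenever a point with label $a$ is touched at a level $\ell\in[L]$, mark the prefix $a_1\cdots a_\ell$ on that screen. Every label has a marked prefix. Hence, for some string $v$, both $v0$ and $v1$ are marked; otherwise we could descend through unmarked prefixes to a full label. Charge screen $(\sigma,g)$ to the pair $(i,v)$, where $i=\sigma+|v|+1$.

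For each string $w$ over $\{-1,0,1,2\}$, let $I(w)$ be the interval with center $c(w)$ and radius $\theta^{|w|}/4$. The intervals of the four children of $w$ are disjoint and lie inside $I(w)$. By (3), a line of class $(u,i)$ that marks the prefix $vb$, where $b\in\{0,1\}$, has its offset in $I(ve)$ for the digit $e=b-ug$.

Fix $(i,v)$. Call $(u,e)$ *occupied* if some line of class $(u,i)$ has its offset in $I(ve)$. Let $o_u$ count the occupied pairs with sign $u$. For given $(u,e)$, at most one $g$ satisfies $e+ug\in\{0,1\}$. Also, $(i,v)$ determines $\sigma$. So each screen charged to $(i,v)$ uses two occupied pairs, and different screens use different pairs.

Unless $o_+=o_-=1$, the number of screens charged to $(i,v)$ is therefore at most
$$\lfloor(o_++o_-)/2\rfloor\le(o_+-1)_++(o_--1)_+,$$
where $(x)_+=\max\{x,0\}$. Summed over $v$, the terms $(o_u-1)_+$ count branchings in a tree with at most $K_{u,i}$ leaves. They total at most $(K_{u,i}-1)_+$.

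If $o_+=o_-=1$, at most one screen is charged. When one is, the two occupied digits differ by $1\pm2$, so they are distinct. Then $I(v)$ contains offsets from both classes $(\pm1,i)$, while no child interval does. For fixed $i$, such intervals $I(v)$ are pairwise disjoint, and each contains the offsets of two lines. Over all $i$, this case accounts for at most $K/2$ screens.

Adding the charges and using (4), we obtain
$$2W-F_1-\frac{3K}L\le\sum_{u,i}(K_{u,i}-1)_++\frac K2\le\sum_{u,i}K_{u,i}+F_2-2W+\frac K2.$$
Since $F_1+F_2+\sum_{u,i}K_{u,i}\le K$, this gives $4W\le(3/2+3/L)K$. ∎

### A.3 Completing the Proof

Scale $Q$ by a large integer $Z$, and let $U$ consist of one translated gadget at each scaled point. Let $k$ be the total number of lines supplied by Lemma 6(1) over its $2(W+L)$ directions. By both parts of that lemma,
$$k=(2+o(1))\,W|Q|/D.$$
For a label $a$, scale these lines by $Z$ and shift them horizontally by $c(a)$. The calculation before Lemma 7 and the choice of $\theta$ give hypothesis 1 of Lemma 5.

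Say that a line *visits* a gadget if it hits one of its points. The gadgets and their tolerances do not depend on $Z$. So, for large $Z$, a line that visits three or more gadgets visits only gadgets whose base points are collinear. By Lemma 6(2), it visits at most $D$ of them.

The slope of such a line approaches that of the line through the base points as $Z$ grows. Within each visited gadget, we can therefore replace it by a line of some class while moving it vertically by at most $\tau_{\min}/40$. The replacement touches every point of the gadget that the original line hit.

The coordinates of $Q$ and of the gadget have $\operatorname{poly}(L,\log(2\alpha))$ bits. So do the slopes and nonzero triangle areas determined by $Q$. Hence an integer $Z$ with polynomially many bits is large enough.

Now suppose $\kappa\le\frac43k$ lines hit all of $U$. The lines that visit at most two gadgets visit at most $2\kappa=O(W|Q|/D)=o(|Q|)$ gadgets in total. Lemma 7 applies to every other gadget. Counting visits gives
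$$\kappa D\ge(8/3-o(1))\,W|Q|,\qquad\text{so}\qquad\kappa\ge(4/3-o(1))\,k.$$
For fixed $\beta<4/3$ and large $L$, hypothesis 2 therefore holds with $\kappa=\lfloor\beta k\rfloor$. Lemma 5 gives a lower bound of $\Omega(2^L)$ bits.

Finally, $k\ge L$, so the bit length and $\log N$ are polynomial in $k$ and $\log(2\alpha)$. Since $\log k=O(\log^2L)$, we have $L=2^{\Omega(\sqrt{\log k})}$. ∎
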